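# The Price of Vertex Capacities in Symmetric Decaying Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smooth routing model of Fluschnik, Pucic, and Renken, fixed routes must be scheduled before the connections of a network cease. Routes may not meet head-on on an edge, and each vertex holds only a limited number of them. We ask how much earlier an evacuation has to start merely because the vertices are small. Let $L$ be the largest number of routes through a vertex and $D$ the time that the longest route needs on its own. On trees without capacities, $O(L+D)$ time steps suffice. We prove that with capacities the worst case is $(L+D)(\log n)^{1/2\pm o(1)}$ on $n$-vertex trees that are *symmetric*, meaning that antiparallel arcs have equal traversal times. The lower bound holds for every capacity value, already on complete binary trees with identical edges. The upper bound is attained in deterministic polynomial time, with unit capacities and without waiting. This gives a $(\log n)^{1/2+o(1)}$-approximation of the makespan on symmetric trees with bounded degree or bounded capacities. For all decaying trees we obtain an $O(\log n)$-approximation.

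## 1 Introduction

When a flood approaches, one has to decide how long before the streets close the vehicles must leave. Two reasons for leaving early are obvious: some route is long, or some junction is shared by many routes. A third reason is harder to quantify. On single-lane streets, a convoy can give way to oncoming traffic only where it has room to stand.

The model of Fluschnik, Pucic, and Renken [8] captures all three effects. They prove that deciding feasibility is NP-hard on very restricted trees, and they compute the necessary head start with an integer linear program. We ask how large the third effect can be. By what factor can vertex capacities prolong an evacuation on a tree?

**The model and the central question.** A *decaying graph* [8] is a mixed graph with vertex capacities $c(v)\ge 1$ and a lifetime $\tau$. Adjacent vertices are joined by an undirected edge, one arc, or two antiparallel arcs. Each such *connection* $e$ has an integer traversal time $\theta(e)\ge0$ and a deadline $d(e)\in\{1,\dots,\tau\}$. An instance also has a list of directed paths, which we call *routes*. The same path may occur several times.

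A *schedule* gives each route a positive integer departure time on each of its connections, no earlier than its arrival over the preceding one. A route is *located* at an inner vertex from its arrival to its departure, both included. It is located at its source only when it departs, and at its sink only when it arrives. We require the following.

* **(S1)** Routes using a connection in the same direction depart on it at different times.
* **(S2)** Routes using an edge $e$ in opposite directions depart on it at least $\max\{1,\theta(e)\}$ steps apart.
* **(S3)** At each time, at most $c(v)$ routes are located at $v$.

The *makespan* is the last arrival time, and $\mu$ denotes its minimum. The *lead time* of a schedule is the least integer $s\ge0$ such that every traversal of every connection $e$ ends by time $d(e)+s$. Its minimum $d^*$ is the optimization goal of [8], and $d^*=0$ characterizes the yes-instances of their decision problem. Clearly,
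$$d^*\le\mu\le\tau+d^*.\tag{1}$$

The *load* $L$ of a set of routes is the largest number of them that contain a common vertex. Their *dilation* $D$ is one plus the largest total traversal time of a route. On trees without capacities, $\mu=O(L+D)$. We want to know how large $\mu/(L+D)$ can be with capacities.

**Our contributions.** Call a decaying tree *symmetric* if antiparallel arcs have equal traversal times. This includes all trees that have only edges and single arcs. For symmetric trees with $n$ vertices, we show that the worst-case ratio is $(\log n)^{1/2\pm o(1)}$ (see Table 1).

*Table 1: Worst-case value of $\mu/(L+D)$. All upper bounds are attained in polynomial time.*

| network | capacities | bound |
|---|---|---|
| trees | none | $O(1)$ (Proposition 1) |
| complete binary trees, identical edges | all equal to any $c$ | $\Omega(\sqrt{\log n}/\log\log n)$ (Theorem 1) |
| symmetric trees | arbitrary | at most $\sqrt{\log n}\cdot2^{O((\log\log\log n)^2)}$ (Theorem 2) |
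| trees | arbitrary | $O(\log n)$ (Proposition 1) |
| outerplanar graphs | all equal to any $c$ | $\Omega(L/(c\log^2L))$ (Observation 2) |

In terms of deadlines, consider a symmetric tree of bounded degree that could be evacuated in time if its vertices were large. With the actual capacities, lead time $\tau(\log n)^{1/2+o(1)}$ always suffices, and $\tau(\log n)^{1/2-o(1)}$ can be necessary (Corollary 1). We also obtain approximation algorithms (Corollary 2), whereas [8] gives no approximation guarantees.

**Related work.** Leighton, Maggs, and Rao [11] proved that packets on fixed paths can be delivered in time linear in congestion plus dilation, even with constant-size buffers. Peis and Wiese [14] treat arbitrary transit times. Closest to our upper bound, Busch et al. [3] achieve linear time on trees without any waiting. For multicommodity flows over time, forbidding storage costs a factor of at most two [7]. These models have no long edges that must be emptied before their direction changes. Theorem 1 shows that such edges destroy the linear bound even on trees. Superconstant gaps are known for acyclic job shops [6], but they rely on operations of very different lengths.

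Long single-lane edges appear in the bidirectional scheduling problem of Disser, Klimm, and Lübbecke [4], which concerns paths and has no vertex capacities. Bayen, Goodman, and Vinitsky [1] study walks that avoid each other at vertices by means of initial delays. Klobas et al. [10] study temporally disjoint paths.

We use several known ideas. Proposition 1 combines top-down greedy scheduling as in [3] with the separator argument for tree orientations from [5]. The proof of Theorem 2 uses heavy paths [16], region growing [12], smallest-last orderings [13], conditional expectations [15], and covers by cuts obtained from binary codes [9]. Its partition by sources and sinks resembles that of $k$-d trees [2].

## 2 Preliminaries

Logarithms are binary. A decaying graph is a *decaying tree* if its underlying simple graph is a tree. We call the edges of this tree *links*. In a symmetric tree, each link has a well-defined length, namely its traversal time.

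The *congestion* $C$ is the least integer such that each connection is used by at most $C$ routes and each vertex $v$ by at most $C\cdot c(v)$ routes. We have $\mu\ge\max\{C,D\}$ and $C\le L$. For unit capacities, $C=L$.

We root every tree. The *apex* of a route is its highest vertex. A route has two *arms*: it *ascends* from its source to its apex and then *descends* to its sink. Auxiliary routes may consist of a single vertex. Processing routes *top-down* means ordering them by the number of links between the apex and the root. Two routes *meet* if they share a vertex.

**Fact 1.** *If two routes meet, then one apex is an ancestor of (or equal to) the other, and the lower apex lies on both routes. For positive integers $k$ and $\lambda$, a set of load at most $k\lambda$ can be split into $k$ sets of load at most $\lambda$.*

*Proof.* Both apexes are ancestors of any common vertex, which gives the first claim. For the second, go top-down and add each route $P$ to a set with fewer than $\lambda$ routes through the apex of $P$. Every earlier route that meets $P$ contains this apex, so the load stays at most $\lambda$. ∎

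## 3 Lower Bounds

We treat binary trees in Section 3.1. In Section 3.2 we show that the gap is much larger once cycles are allowed.

### 3.1 On binary trees

**Theorem 1.** *For every sufficiently large $H$ and every $c\ge1$, there is an instance on the complete binary tree with $n=2^{H+1}-1$ vertices, with identical undirected edges and all capacities $c$, such that*
$$\mu=\Omega\Big((L+D)\frac{\sqrt{\log n}}{\log\log n}\Big).$$
*The hidden constant does not depend on $c$.*

A route that turns at a vertex $v$ closes the two edges below $v$ to oncoming traffic for a while. This thins out the sets of leaves that higher routes can use as sources and sinks. We measure the thinning with a potential of size $O(\mu)$. Turning many routes in a short time requires many source–sink pairs, so a *product* of two set sizes must be large. This is the origin of the square root.

**Construction 1.** Let $\omega=c\cdot16^H$, $\theta=H^2\omega$, and $A=H\theta$. Leaves have height $0$ and the root has height $H$. Every edge has traversal time $\theta$ and deadline $\tau=24A$. For every vertex $v$ of height $j\ge1$, every leaf $x$ below its left child, and every leaf $y$ below its right child, add $A/4^{j-1}$ routes from $x$ to $y$. ⋄

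Every inner vertex is the apex of $A$ routes. A vertex of height $i$ lies on $A2^{i-j+1}$ routes whose apex is its ancestor of height $j>i$. Hence $L\le3A$, and $D=2A+1$.

Fix a schedule of makespan $M$. We show that $M=\Omega(A\sqrt H/\log H)$, so we may assume $M\le HA=H^4\omega$.

The *waiting time* of a route is the sum, over its inner vertices, of departure time minus arrival time. A route is *prompt* if its waiting time is less than $\omega$. For a vertex $v$ on $P$, let $t_v(P)$ be the starting time of $P$ plus the traversal time from its source to $v$. A prompt route can be located at $v$ only during $[t_v(P),t_v(P)+\omega)$.

Group the prompt routes into *convoys* according to source, sink, and $\lceil s/\omega\rceil$, where $s$ is the starting time. A route is *regular* if it belongs to a convoy with at least $6c$ members.

**Observation 1.** *Every inner vertex is the apex of at least $A/2$ regular routes.*

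*Proof.* By (S3), the waiting times sum to at most $cnM$. Thus at most $cnH^4$ routes are not prompt. There are at most $n^2H^4$ convoys. So at most $7cn^2H^4$ routes are not regular, and this is at most $A/2$ for large $H$. ∎

From now on, $v$ has height between $1$ and $H-1$, and $v^+$ is its parent. The next lemma says that regular routes cannot pass each other.

**Lemma 1.** *Let $u$ be a child of $v$, let $P,Q$ be regular routes containing $v$, and let $\Delta=t_v(P)-t_v(Q)$.*

1. *If $P$ ascends and $Q$ descends the edge $\{u,v\}$, then $\Delta\notin[3\omega,\,2\theta-3\omega]$.*
2. *If $P$ ascends and $Q$ descends the path $u,v,v^+$, then $|\Delta|>2\theta-3\omega$.*

*Proof.* Suppose otherwise, and let $\Gamma$ be the edge or path in question. Take any $P'$ from the convoy of $P$ and any $Q'$ from the convoy of $Q$. This changes $\Delta$ by less than $2\omega$. Hence $P'$ leaves the bottom vertex of $\Gamma$ before $Q'$ arrives there, and $Q'$ leaves the top vertex before $P'$ arrives there.

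Suppose that $P'$ and $Q'$ are never located at a vertex of $\Gamma$ simultaneously. Then on some edge of $\Gamma$, route $P'$ is first at the lower end and $Q'$ is first at the upper end. Their departure times $x,y$ on this edge satisfy $x<y+\theta$ and $y<x+\theta$, contradicting (S2).

So every such pair is simultaneously located at some vertex of $\Gamma$. Take $6c$ routes from each convoy. Charge each of the $36c^2$ pairs to a member that arrives last at such a vertex. By (S3), each of the $12c$ routes is charged at most $3(c-1)$ times, a contradiction. ∎

A *window* is a set of $\theta$ consecutive integers. For any vertex $w$ and window $U$, let $\alpha_w(U)$ be the fraction of the leaves in the subtree of $w$ that are the source of a regular route $P$ through $w$ with $t_w(P)\in U$. Define $\beta_w(U)$ in the same way for sinks.

Call $U$ *up-barred* at $v$ if, for some child $u$ of $v$, no regular route $P$ with $t_v(P)\in U$ ascends the path $u,v,v^+$. Define *down-barred* in the same way for descending routes. Let $\varepsilon=1/\log H$, $p=1+\varepsilon$, and
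$$B(v)=\sum_{U\text{ up-barred at }v}\alpha_v(U)^p+\sum_{U\text{ down-barred at }v}\beta_v(U)^p .$$
Let $B_j$ be the average of $B(v)$ over the vertices of height $j$.

**Lemma 2.** $\sum_{j=1}^{H-1}B_j\le16M\log H$.

*Proof.* Let $\Phi_j$ be the average of $\sum_U(\alpha_w(U)^p+\beta_w(U)^p)$ over the vertices $w$ of height $j$. Only windows that intersect $[1,M]$ contribute, so $\Phi_0\le2(M+\theta)\le4M$. The same bound holds for $\Phi_1$.

Fix $v$ of height $j$ and a window $U$. Let $a_0,a_1$ be the values $\alpha_u(U-\theta)$ at the two children $u$ of $v$, and let $S=(a_0^p+a_1^p)/2$. We have $\alpha_v(U)\le(a_0+a_1)/2$, so convexity gives $\alpha_v(U)^p\le S$.

Define $\alpha'_v(U)$ like $\alpha_v(U)$, but count only routes that continue to $v^+$. Then $\alpha_v'(U)^p\le S$. If $U$ is up-barred, then one child contributes nothing, so $\alpha'_v(U)\le\max\{a_0,a_1\}/2$. Since $2^{-\varepsilon}\le1-\varepsilon/2$, in this case
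$$\alpha'_v(U)^p\le2^{-\varepsilon}S\le S-\tfrac\varepsilon2\,\alpha_v(U)^p .$$
Moreover, $\alpha_{v^+}(U+\theta)$ is the mean of the values $\alpha'(U)$ at $v$ and its sibling. By convexity, its $p$-th power is at most the mean of their $p$-th powers.

The same holds for $\beta$ with the shifts reversed. Summing over $U$ and averaging over $v$ gives $\Phi_{j+1}\le\Phi_{j-1}-\frac\varepsilon2B_j$. Summing over $j$ gives $\frac\varepsilon2\sum_jB_j\le\Phi_0+\Phi_1\le8M$. ∎

**Lemma 3.** $B(v)\ge A/(204\sqrt H)$.

*Proof.* Cut $\{1,\dots,HA\}$ into $2H^2$ *slots* of $\theta/2$ consecutive integers. Assign each regular route $P$ with apex $v$ to the slot containing $t_v(P)$. Slots with fewer than $24\omega$ routes hold at most $48\theta\le A/4$ routes in total. By Observation 1, the other slots hold at least $A/4$ routes.

Consider a slot $I$ with $k\ge24\omega$ routes, and let $t_1\le\dots\le t_k$ be their values $t_v$. All of them leave $v$ on the same edge, the $i$-th during $[t_i,t_i+\omega)$. So (S1) gives
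$$t_{i'}-t_i\ge i'-i+1-\omega\qquad(i<i').\tag{2}$$
Let $q=\lfloor k/3\rfloor$, and call the routes numbered $q+1,\dots,k-q$ the *middle* routes. Let $\alpha$ and $\beta$ be the fractions of the leaves below $v$ that are their sources and their sinks. By construction, at most $4\alpha\beta A$ routes join these sources to these sinks. There are at least $k/3$ middle routes, so
$$\alpha\beta\ge k/(12A).\tag{3}$$
Call a window *good* if it contains $t_{q+1},\dots,t_{k-q}$. A good window $U$ has $\alpha_v(U)\ge\alpha$ and $\beta_v(U)\ge\beta$. Note that $3\theta/2\le2\theta-3\omega$. We make two claims.

*At least $k/6$ good windows are up-barred, and at least $k/6$ are down-barred.* Consider the windows whose first element lies in $[t_1+3\omega,t_{q+1}]$. By (2), there are at least $k/3-4\omega\ge k/6$ of them. They are good and lie within $[t_1+3\omega,t_1+3\theta/2]$. The first route descends to the right child of $v$, so Lemma 1(1) shows that they are up-barred. Likewise, the last route ascends from the left child. So the windows whose last element lies in $[t_{k-q},t_k-3\omega]$ are good and down-barred.

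*At least $\theta/2$ good windows are up-barred, or at least $\theta/2$ are down-barred.* More than $\theta/2$ windows contain $I$, and their union consists of $3\theta/2$ consecutive integers. If one of them were not up-barred and one were not down-barred, we would obtain two routes contradicting Lemma 1(2).

Hence the good windows contribute at least $\frac\theta2\alpha^p+\frac k6\beta^p$ or at least $\frac k6\alpha^p+\frac\theta2\beta^p$ to $B(v)$. By the inequality of arithmetic and geometric means and (3), both expressions are at least
$$2\sqrt{\frac{\theta k}{12}}\,(\alpha\beta)^{p/2}\ \ge\ \frac k6\sqrt{\frac\theta A}\,\Big(\frac k{12A}\Big)^{\varepsilon/2}\ \ge\ \frac k{17\sqrt H}.$$
The last step uses $k/(12A)\ge H^{-3}$ and $H^{\varepsilon}=2$. A window intersects at most three slots, so summing over the slots proves the lemma. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give $16M\log H\ge(H-1)A/(204\sqrt H)$. Since $L+D\le6A$ and $H=\Theta(\log n)$, the theorem follows. ∎

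### 3.2 On outerplanar graphs

**Observation 2.** *For every $c\ge1$ there are outerplanar instances with all capacities $c$, arbitrarily large load $L$, and $\mu=\Omega\big((L+D)L/(c\log^2L)\big)$.*

*Proof.* Take vertices $v_0,\dots,v_k$. For $1\le i\le k$, add an edge $\{a_i,b_i\}$ with traversal time $\theta=2^k$. Add arcs of traversal time zero from $v_{i-1}$ to both ends of this edge, and from both ends to $v_i$. The routes are the $2^k$ paths from $v_0$ to $v_k$ that use all $k$ edges. Then $n=3k+1$, $L=2^k$, and $L+D\le n\theta$.

In a schedule of makespan $M$, at most $2cnM/\theta$ routes have waiting time at least $\theta/2$. Any two other routes use some edge in opposite directions, so by (S2) they start at least $\theta/2$ steps apart. Thus $2^k\le2cnM/\theta+2M/\theta+1\le5cnM/\theta$. ∎

## 4 Upper Bounds

We first prove a logarithmic bound for all trees (Section 4.1). It serves as a subroutine for symmetric trees (Section 4.2).

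A *timetable* gives each route $P$ an integer time $t(P)$ at its apex, and the route never waits. The *span* of a timetable is the number of time steps from the first departure to the last arrival, both included. Two routes are *ordered* if one of them visits every common vertex strictly earlier than the other does. A timetable is *clean* if every two routes are ordered.

A clean timetable, shifted to start at time 1, satisfies (S1)–(S3) even with unit capacities. Its makespan is then its span. Running clean timetables one after the other yields a clean timetable, and the spans add up.

### 4.1 On general trees

**Proposition 1.** *On every decaying tree, a schedule without waiting and with makespan $O((C+D)\log n)$ can be computed in polynomial time. For unit capacities it is a clean timetable. Without capacities, a schedule of makespan at most $6C+2D$ can be computed.*

Call a set of routes *aligned* if no link is used in both directions.

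**Lemma 4.** *An aligned set has a schedule without waiting and with makespan at most $3C+D$. For unit capacities it is a clean timetable.*

*Proof.* We distribute the routes top-down into classes $1,\dots,3C$. For a route $P$ with apex $v$, exclude each class that uses one of the at most two links of $P$ at $v$. Also exclude each class that already has $c(v)$ routes through $v$. Fewer than $3C$ classes are excluded. By Fact 1, $P$ shares at most its apex with the earlier routes of any other class. So every class is link-disjoint and has at most $c(w)$ routes through each vertex $w$.

The routes are aligned and the graph is a tree. Hence there is an integer function $\varphi$ on the vertices that increases by the traversal time along each used connection. Start each route of class $i$ at the time in $\{1,\dots,3C\}$ that is congruent to $i+\varphi(\text{source})$ modulo $3C$. It then visits each of its vertices $w$ at a time congruent to $i+\varphi(w)$.

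Routes that visit a vertex simultaneously thus belong to one class, which gives (S1) and (S3). Condition (S2) is void. The time difference between two aligned routes is the same at all common vertices, so for unit capacities they are ordered. ∎

*Proof of Proposition 1.* A tree with $k\ge2$ links is the union of two subtrees that share exactly one vertex and have at most $2k/3$ links each. The routes that use links of both subtrees form two aligned sets, one per direction. Recurse into both subtrees, down to single links. The subtrees are link-disjoint, so their aligned sets can be merged in pairs. This yields $O(\log n)$ aligned sets, which we schedule consecutively by Lemma 4.

Without capacities, schedule all ascents first and all descents afterwards, and let the routes wait at their apexes. Both sets are aligned. ∎

### 4.2 On symmetric trees

**Theorem 2.** *On every symmetric decaying tree with $n$ vertices, a clean timetable of span at most*
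$$(L+D)\sqrt{\log n}\cdot2^{O((\log\log\log n)^2)}$$
*can be computed in deterministic polynomial time.*

By Proposition 1 we may assume that $n$ exceeds any fixed constant. Put
$$X=L+D,\qquad h=\lfloor\log n\rfloor+1,\qquad J=\lceil\log h\rceil+1.$$
At each inner vertex, call the link to one child with a largest subtree *heavy*, and call the other links *light*. The heavy links partition the vertices into *heavy paths*. Let $\operatorname{lev}(v)$ be the number of light links between $v$ and the root. Then $\operatorname{lev}(v)\le h-1$.

We will cut the tree into nested blocks and set aside some routes of very small load (Section 4.2.2). The other routes are divided into few sets, in each of which the subtrees hanging off a block only send or only receive the routes of that block. Each set takes $O(\sqrt h)$ rounds. Within a round, routes that meet turn in the same block, and a recursion handles each block in time almost linear in $X$ (Section 4.2.3).

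#### 4.2.1 Truncations and exits

Let $R$ be a connected vertex set containing the apex of $P$. The *truncation* of $P$ to $R$ is the part of $P$ inside $R$. The *source exit* of $P$ is the first vertex outside $R$ on the way from the apex to the source. The *sink exit* is defined likewise. Either exit may be missing.

**Lemma 5.** *Let $P$ and $Q$ have their apexes in $R$, and let their truncations be ordered. Suppose that, whenever the source exit of one of them is the sink exit of the other, the former has the smaller apex time. Then $P$ and $Q$ are ordered.*

*Proof.* Say that $P$ is earlier inside $R$. Let $w\notin R$ be a common vertex, $z$ its lowest ancestor in $R$, and $u$ the child of $z$ towards $w$. Then $u$ is an exit of both routes, and $P$ is earlier at $z$.

If both routes pass $u$ in the same direction, their time difference at $w$ equals that at $z$. If $P$ ascends and $Q$ descends, then $P$ is earlier at $w$ all the more. If $Q$ ascends and $P$ descends, then $t(Q)<t(P)$. Then $Q$ would be earlier at $z$, which is impossible. ∎

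**Lemma 6.** *Consider routes of load at most $\lambda$, some of which have two distinct marked vertices on them. For every integer $m\ge1$, the vertices can be colored with $m$ colors so that the routes with two equally colored marks have load at most $h^2\lambda/m$. If $m\ge n$, there need be no such route.*

*Proof.* For $m\ge n$, use distinct colors. In general, take a centroid of the tree and let the routes through it form a *family*. Delete the centroid and recurse into the components. Each family has at most $\lambda$ routes, and each vertex lies on routes of at most $h$ families.

Color the vertices one by one, and charge each marked route to the mark that is colored later. Suppose that $w>0$ routes of some family are charged to the current vertex. Then fewer than $m/h$ colors make more than $hw/m$ of them monochromatic. At most $h$ families are involved, so some color avoids this for all of them. In the end each family has at most $h\lambda/m$ monochromatic routes, and the bound follows. ∎

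#### 4.2.2 Routes of small load

**Lemma 7.** *Routes of dilation at most $X$ and load at most $X/h^{12J}$ have a clean timetable of span $O(X\log^4h)$.*

*Proof.* We work in rounds. Let $\lambda\ge1$ be the load of the routes that remain, and put
$$r=X/\lambda,\qquad m=\lfloor r^{1/(3J)}\rfloor\ge h^4,\qquad\eta_i=\lambda m^{3i}\le X\quad(0\le i\le J).$$

*Types.* Let $N_v(i)$ count the light links between $v$ and the root whose upper end is within distance $\eta_i$ of $v$. For each $v$, choose $i<J$ with $N_v(i+1)\le2N_v(i)$. Such an $i$ exists, since otherwise $N_v(J)\ge2^J-1\ge h$.

If $N_v(i)=0$, then $v$ has type $(i,0)$. Otherwise let $p$ be the power of two with $p\le N_v(i)<2p$, and give $v$ the type $(i,p,\lfloor\operatorname{lev}(v)/p\rfloor\bmod5)$. There are $O(\log^2h)$ types.

*Regions.* If $v$ has type $(i,0)$, its *region* is its heavy path. Otherwise, let $v^\circ$ be the highest ancestor of $v$, possibly $v$ itself, with the same type and the same value of $\lfloor\operatorname{lev}/p\rfloor$. The region of $v$ consists of the vertices in the subtree of $v^\circ$ within distance $\eta_i$ of $v^\circ$. It contains $v$, because fewer than $p\le N_v(i)$ light links lie between $v$ and $v^\circ$. We claim:

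> (∗) If $u$ is an ancestor of $v$ with the same type but a different region, then their distance exceeds $\eta_{i+1}$.

For type $(i,0)$, a light link lies between them, while $N_v(i+1)=0$. For the other types, their values of $\lfloor\operatorname{lev}/p\rfloor$ differ, and hence differ by at least 5. So more than $4p>N_v(i+1)$ light links lie between them. This proves (∗).

*Batches.* Each route takes the type and region of its apex. Apply Lemma 6 with $m$ colors and the two exits as marks. Postpone the monochromatic routes to the next round. Divide the others into $O(\log^2h)$ *batches* according to three criteria:

* their type;
* whether the sink exit has a smaller or a larger color than the source exit, where routes with a missing exit count as "smaller";
* for types $(i,0)$, the direction of the truncation on its heavy path.

Fix a batch. By reversing the order of the colors if necessary, assume the case "smaller". The *stage* of a route is the color of its source exit, or $m+1$ if it has none. If the source exit of $P$ is the sink exit of $Q$, then $P$ has a smaller stage than $Q$.

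*Timing a batch.* Let $W=m\eta_i$. Routes of stage $s$ get apex times in $((s-1)W,sW]$, so all apex times lie in $[1,\eta_{i+1}]$. In each region we make the truncations pairwise ordered, as follows.

* For type $(i,0)$, go top-down. Give each truncation a time of its stage at which no earlier truncation visits its apex. Fewer than $\lambda\le W$ times are excluded. The truncations are aligned, so by Fact 1 they are ordered.
* For the other types, the truncations have load at most $\eta_i$ and dilation at most $2\eta_i+1$. For those of one stage, Proposition 1 gives a clean timetable of span $O(h\eta_i)\le W$. Place it inside the interval of the stage.

By Lemma 5, routes with the same region are ordered. Now let $P$ and $Q$ have different regions and meet, and let $z$ be the lower apex, say that of $Q$. If $P$ ascends through $z$, then by (∗) it visits $z$ before time 1, and thus before $Q$. It is then earlier at all common vertices, since these lie on its ascent at or below $z$. If $P$ descends through $z$, it is likewise later at all common vertices. Thus the timetable of the batch is clean, and its span is at most $3X$.

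*Number of rounds.* If $r\ge n^{3J}$, then $m\ge n$ and nothing is postponed. Otherwise the postponed routes have load at most $h^2\lambda/m\le\lambda/\sqrt m$. Since $m\ge r^{1/(6J)}$, the value $r$ grows to at least $r^{1+1/(12J)}$. Hence there are $O(J\log(J\log n))=O(\log^2h)$ rounds, each of span $O(X\log^2h)$. ∎

#### 4.2.3 Routes inside blocks

The recursion needs a version of Fact 1 that keeps given groups of routes nearly intact. Let $\kappa=5J$.

**Lemma 8.** *Let $b\le n$ and $\lambda$ be positive integers. Let routes of load at most $b\lambda$ be partitioned into groups of at most $\lambda$ routes. Then the routes can be partitioned into at most $\kappa b$ classes of load at most $\lambda$, such that each group intersects at most $\kappa$ classes.*

*Proof.* Among any subset $S$ of the routes, at most $b\lambda|S|$ pairs meet, because one route of each such pair contains the apex of the other. So any collection of nonempty groups contains a group $G$ that forms at most $2b\lambda|G|$ meeting pairs with the others. Put this group last, and order the rest recursively.

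Color the groups in this order with $b$ colors. For $G$, choose a color such that $G$ forms at most $2\lambda|G|$ meeting pairs with the earlier groups of that color. At least half of the routes of $G$ then meet at most $4\lambda$ routes of those groups. *Accept* these routes. The accepted routes of one color have load at most $5\lambda$. Indeed, at any vertex, the last group with an accepted route there contributes at most $\lambda$, and the earlier groups contribute at most $4\lambda$.

Repeat this with the routes not yet accepted. After $J-1$ rounds, each group has at most $\lambda/h$ routes left. If any are left, then $\lambda\ge h$, and we color the groups independently and uniformly with $b$ colors. Let $Y_{v,j}$ count the remaining routes of color $j$ through $v$. For $0\le w\le\lambda/h$ we have $(1+h/\lambda)^w\le1+2hw/\lambda$. Therefore
$$\mathbb E\sum_{v,j}(1+h/\lambda)^{Y_{v,j}}\le nb\,e^{2h}<2^{5h}\le(1+h/\lambda)^{5\lambda}.$$
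The method of conditional expectations finds a coloring with all $Y_{v,j}<5\lambda$.

We now have $Jb$ sets of load at most $5\lambda$, and each group intersects at most $J$ of them. Split each set into five classes by Fact 1. ∎

Let $\sigma$ be the power of two, possibly less than one, with $X/h\le\sigma<2X/h$. Define
$$\psi(v)=\operatorname{lev}(v)+\operatorname{dist}(\text{root},v)/\sigma .$$
Let $\ell_0$ be the power of two with $\sqrt h\le\ell_0<2\sqrt h$. If $\ell_i=2^e>1$, let $\ell_{i+1}=2^{\lfloor e/2\rfloor}$. This gives *scales* $\ell_0>\dots>\ell_k=1$ with $k=O(\log\log h)$.

For a scale $\ell$, an *$\ell$-block* is a maximal connected vertex set on which $\lfloor\psi/\ell\rfloor$ is constant. Blocks of a smaller scale refine those of a larger scale. The *$\ell$-truncation* and the *$\ell$-exits* of a route refer to the $\ell$-block of its apex. Each arm of an $\ell$-truncation is shorter than $\ell\sigma$.

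Call a set of routes *tame* if, for each scale $\ell$, no vertex is the source $\ell$-exit of one route and the sink $\ell$-exit of another. Subsets of tame sets are tame. For a tame set and a block $R$, the condition on exits in Lemma 5 is void.

**Lemma 9.** *Suppose that the $\ell_i$-truncations of a tame set have load at most $\ell_i^2\sigma$. Then they have a clean timetable of span at most $g_i\ell_i^2\sigma$, where $g_i=8(9\kappa^2)^{k-i}$.*

*Proof.* We use downward induction on $i$. Write $\ell=\ell_i$. In this proof, "route" means $\ell$-truncation. We may assume that there is a route, so the power of two $\ell^2\sigma$ is an integer.

If $\ell\sigma\le1$, all routes have length zero. By Fact 1 they split into $\ell^2\sigma$ sets of load one, and each set takes one time step.

If $\ell=1$ and $\sigma\ge2$, no block contains a light link, so every route lies on a heavy path. The ascending and the descending routes form two aligned sets, each of load and dilation at most $\sigma$. Lemma 4 gives span at most $8\sigma$.

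Now let $\ell>1$ and $\ell\sigma\ge2$. Put $\ell'=\ell_{i+1}$, $b=\ell/\ell'$, and $\lambda=\ell'^2\sigma$. Then $\lambda\ge\ell\sigma/2\ge1$ is an integer, and the load is at most $b^2\lambda$.

*Jobs.* Fix a depth-first preorder of the tree. For each $\ell'$-block $Z$, take the routes with apex in $Z$ and proceed in two steps.

1. Sort them by source and cut the list into consecutive groups of $b\lambda$ routes. Lemma 8 yields at most $\kappa b$ classes of load at most $b\lambda$.
2. Sort each class by sink and cut it into consecutive groups of $\lambda$ routes. Lemma 8 splits the class into at most $\kappa b$ *jobs* of load at most $\lambda$.

The last group of a list may be smaller. Each block has at most $\kappa^2b^2$ jobs.

*Few jobs enter a block.* Let $x$ be the top vertex of $Z$. We claim that at most $5\kappa^2b^2$ jobs of other blocks have a route through $x$.

Such a block $Z'$ contains a proper ancestor of $x$ and lies in the same $\ell$-block as $x$. So there are fewer than $b$ of them. A route with apex in $Z'$ contains $x$ exactly if its source or its sink lies in the subtree of $x$, and these two cases exclude each other. Let $y$ and $y'$ be the numbers of routes in the two cases. The subtree of $x$ is an interval of the preorder.

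The $y$ routes are therefore consecutive in step 1 and intersect at most $y/(b\lambda)+2$ groups. Each group intersects at most $\kappa$ classes, each with at most $\kappa b$ jobs. So these routes lie in at most $\kappa^2(y/\lambda+2b)$ jobs.

The $y'$ routes are consecutive within each class in step 2. They intersect at most $y'/\lambda+2\kappa b$ groups in total, and so lie in at most $\kappa^2(y'/\lambda+2b)$ jobs.

The sum of $y+y'$ over all $Z'$ is at most $b^2\lambda$. This gives at most $\kappa^2(b^2+4b^2)$ jobs, as claimed.

*Coloring the jobs.* Process the $\ell'$-blocks from the root downwards, using $6\kappa^2b^2$ colors. Give the jobs of $Z$ distinct colors that no job of another block uses at the top vertex of $Z$. If routes of two different blocks meet, then by Fact 1 the higher route contains the top vertex of the other block. Hence jobs of equal color are vertex-disjoint.

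The routes of one color thus have load at most $\lambda$. By induction, their $\ell'$-truncations have a clean timetable of span at most $g_{i+1}\lambda$. Routes of this color that meet have their apexes in the same $\ell'$-block. By Lemma 5, the same apex times are therefore clean for the routes themselves. The span grows by at most $2\ell\sigma\le4\lambda$.

Running the colors consecutively gives span at most
$$6\kappa^2b^2(g_{i+1}+4)\lambda\le9\kappa^2g_{i+1}\,\ell^2\sigma=g_i\ell^2\sigma.\qquad∎$$

*Proof of Theorem 2.* Let $q=\lceil\log((k+1)h^{12J+2})\rceil=O(\log^2h)$. For each scale $\ell$, apply Lemma 6 with the $\ell$-exits as marks and the $q$-bit strings as colors. The routes that are monochromatic at some scale have load at most $(k+1)h^2L/2^q\le X/h^{12J}$. Lemma 7 schedules them with span $O(X\log^4h)$.

For every other route and every scale, choose a position and a bit with the following property. The color of the source exit has this bit at this position, and the color of the sink exit has the opposite bit. Missing exits impose no condition. Routes that make the same choices at all scales form a tame set. This gives at most $(2q)^{k+1}$ tame sets.

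Split each tame set into $O(\sqrt h)$ parts according to the value of $\lfloor\psi(\text{apex})/\ell_0\rfloor$ modulo $\lceil2h/\ell_0\rceil+1$. Along an arm, $\psi$ is monotone and varies by less than $h+D/\sigma\le2h$. By Fact 1, two routes of one part that meet thus have their apexes in the same $\ell_0$-block.

Each part has load at most $X\le\ell_0^2\sigma<8X$. By Lemmas 9 and 5, it has a clean timetable of span at most $8g_0X+2D$. The total span is
$$O(X\log^4h)+(2q)^{k+1}\cdot O(\sqrt h)\cdot(9\kappa^2)^kX\ \le\ X\sqrt h\,(\log h)^{O(\log\log h)} .$$
This is the claimed bound. Every step is deterministic and takes polynomial time, provided that empty stages and classes are skipped. ∎

## 5 Lead Times

We now return to deadlines. The first corollary determines the head start that capacities alone can force.

**Corollary 1.** *Fix $\Delta\ge3$. Consider instances on symmetric decaying trees with at most $n$ vertices and maximum degree at most $\Delta$ that need no lead time once the capacities are lifted. The supremum of $d^*/\tau$ over these instances is $(\log n)^{1/2\pm o(1)}$. This remains true if all capacities must equal any prescribed value $c$.*

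*Proof.* In such an instance $D\le\tau$, and each connection carries at most $\tau$ routes. So $L\le2\Delta\tau$, and the upper bound follows from Theorem 2 and (1).

In Construction 1, all deadlines equal $\tau=24A\ge6L+2D$. By Proposition 1, no lead time is needed without capacities. With capacities, Theorem 1 gives $d^*\ge\mu-\tau=\Omega(\tau\sqrt H/\log H)$. Take the largest $H$ with $2^{H+1}-1\le n$. ∎

Deciding whether $d^*=0$ is NP-hard already on paths with unit capacities [8, Theorem 1]. So $d^*$ itself has no multiplicative approximation unless $\mathrm P=\mathrm{NP}$, and we measure the error against the whole time horizon $\tau+d^*$.

**Corollary 2.** *On decaying trees, a schedule with makespan at most $\rho\mu$ and lead time at most $\rho(\tau+d^*)$ can be computed in polynomial time, where*

1. *$\rho=(\log n)^{1/2+o(1)}$ if the tree is symmetric and either its maximum degree or its maximum capacity is bounded by a constant;*
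2. *$\rho=O(\log n)$ in general.*

*Proof.* We have $C+D\le2\mu$. With maximum degree $\Delta$ and maximum capacity $c_{\max}$, we also have $L\le\min\{2\Delta,c_{\max}\}\cdot C$. Apply Theorem 2 or Proposition 1. The lead time of a schedule is at most its makespan, so (1) gives the second bound. ∎

## 6 Epilogue

On symmetric trees, vertex capacities can push the makespan above load plus dilation by a factor of $(\log n)^{1/2\pm o(1)}$, and by no more. Raising the capacities to any constant does not change the exponent, and neither does forbidding all waiting. These statements are asymptotic, and we have not optimized the constants.

Several questions remain. Theorems 1 and 2 differ in their lower-order factors. If antiparallel arcs may have different traversal times, we only know that the exponent lies between $1/2$ and $1$. The same holds if the load is replaced by the congestion while both degrees and capacities are unbounded. Finally, Theorem 1 limits algorithms that are analyzed against $L+D$, but it is not a hardness result. We do not know whether the makespan on decaying trees has a constant-factor approximation.

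## References

1. A. Bayen, J. Goodman, and E. Vinitsky. On the approximability of time disjoint walks. arXiv:1812.10837, 2018.
2. J. L. Bentley. Multidimensional binary search trees used for associative searching. *Commun. ACM* 18, 1975.
3. C. Busch, M. Magdon-Ismail, M. Mavronicolas, and P. Spirakis. Direct routing: Algorithms and complexity. *Algorithmica* 45, 2006.
4. Y. Disser, M. Klimm, and E. Lübbecke. Scheduling bidirectional traffic on a path. *ICALP*, 2015. arXiv:1504.07129.
5. M. Elberfeld, V. Bafna, I. Gamzu, A. Medvedovsky, D. Segev, D. Silverbush, U. Zwick, and R. Sharan. On the approximability of reachability-preserving network orientations. *Internet Math.* 7, 2011.
6. U. Feige and C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica* 22, 2002.
7. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM J. Comput.* 36, 2007.
8. T. Fluschnik, A. Pucic, and M. Renken. Smooth routing in decaying trees. arXiv:2603.23504, 2026.
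9. F. Harary, D. Hsu, and Z. Miller. The biparticity of a graph. *J. Graph Theory* 1, 1977.
10. N. Klobas, G. B. Mertzios, H. Molter, R. Niedermeier, and P. Zschoche. Interference-free walks in time: Temporally disjoint paths. *Auton. Agents Multi-Agent Syst.* 37, 2023.
11. F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
12. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
13. D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM* 30, 1983.
14. B. Peis and A. Wiese. Universal packet routing with arbitrary bandwidths and transit times. *IPCO*, 2011.
15. P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.* 37, 1988.
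16. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.
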